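# Sharp thresholds for random effects selection with ultrahigh-dimensional fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many fixed effects a linear mixed effects model can contain before its random effects can no longer be selected. The model is Gaussian and balanced, with $N$ subjects, $n$ observations and standardized random effects covariates. At most $s_1=d^{o(1)}$ of its $d$ fixed effects are nonzero. The minimax risk is taken conditionally on a typical realization of an i.i.d. standard Gaussian fixed effects design. Let $L=s_1\log d$. If $L/n\to\rho\in(0,\infty)$, no procedure can consistently select random effects whose standard deviation is a constant below $(e^{2\rho}-1)/2$ times that of the error. If $L=o(n)$, the variance ratio has an explicit limit of order $(N^{1/2}L^{3/2}+L^2)/n^2$. Exhaustive search procedures attain both limits, constants included, the second whenever it dominates the rate for known fixed effects. This requires nearly orthogonal random effects covariates, few true random effects relative to the cluster size, and growth conditions relative to $N$. For bounded cluster sizes and $L=o(n)$ we obtain the order of the threshold under similar conditions. With $q\to\infty$ candidate random effects, the fixed effects begin to matter at $L\asymp(n^2\log q)^{1/3}$.

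*Key words:* hypercontractivity, linear mixed effects models, minimax lower bound, nuisance parameter, variable selection.

## 1. Introduction

Linear mixed effects models [Laird and Ware (1982)] describe clustered data by fixed effects, which all subjects share, and random effects, which vary between subjects. When many covariates are recorded, both kinds must be selected. It is then important to know how much uncertainty about one kind harms the selection of the other.

Bondell, Krishna and Ghosh (2010) and Ibrahim et al. (2011) select the two kinds jointly in fixed dimensions. Fan and Li (2012) separate the tasks. They eliminate the fixed effects by error contrasts, so that errors in estimating them cannot affect the selection of random effects. Their theory allows exponentially many candidate random effects. It requires the true variances to stay away from zero and the number $d$ of fixed effects to be below the sample size $n$. For $d\ge n$ they suggest screening the fixed effects first, without an analysis.

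Later work treats variance components with sparse fixed effects and $d\ge n$. Lin, Drton and Shojaie (2019) prove consistency after Lasso screening. Law and Ritov (2019) construct an $F$-type test for a random effect. Li, Cai and Li (2022) give minimax results for estimation under random designs; their lower bound for the random effects variances is of order $N^{-1/2}$ and does not involve the fixed effects. The selection theory of Chen, Wang and Yu (2026) treats the fixed effects as known, and the support recovery bounds of Ramesh, Murthy and Tyagi (2019) concern a model without them. In ordinary regression, Cai and Guo (2017) show that a sparse nuisance adds a term of order $s_1\log d/n$ to the length of confidence intervals. Verzelen (2012) shows that minimax risks can grow exponentially in this ratio. These results do not locate the point at which fixed effects obstruct the selection of random effects.

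In this paper we locate that point. As in Fan and Li (2012), the design is held fixed; we take it to be a typical Gaussian matrix. Under the conditions of Theorem 3, random effects with variance at least $\tau\sigma^2$ can be selected when $s_1\log d$ is below
$$\frac n2\log(1+2\sqrt\tau)$$
by a constant factor, and cannot be selected when it is above by a constant factor. This identifies how far the restriction $d<n$ can be relaxed for variances that stay away from zero. Theorems 1 and 2 treat $s_1\log d=o(n)$ and identify how fast the variances may then tend to zero.

The lower bounds use fixed effects that are too weak to be found, placed on columns whose sum happens to vary too much or too little between subjects. The first choice imitates a random effect and the second conceals one. The construction builds on soft covering [Han and Verdú (1993)], its multiple access and unmatched versions [Steinberg (1998), Liu, Cuff and Verdú (2017)], and sparse superposition codes [Joseph and Barron (2012)]. Without reweighting of the columns, it corresponds to the detection threshold of Reeves, Xu and Zadik (2019). We reweight the columns and control all overlaps between supports by hypercontractivity, which preserves the constant.

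Section 2 presents the lower bound for weak random effects. Section 3 gives a matching procedure and then treats variances of constant size. Examples appear in Section 4, limitations in Section 5 and proofs in Section 6.

## 2. Limits imposed by the fixed effects

Each of $N$ subjects has $m$ observations, and $n=Nm$. The model is
$$y_i=X_i\beta+Z_i\gamma_i+\varepsilon_i,\qquad \gamma_i\sim N(0,G),\quad \varepsilon_i\sim N(0,\sigma^2I_m),$$
with all $\gamma_i$ and $\varepsilon_i$ independent. Stacking gives $y=X\beta+Z\gamma+\varepsilon$, where $X$ is $n\times d$ and $Z=\operatorname{diag}(Z_1,\dots,Z_N)$. The $m\times q$ matrices $Z_i$ are nonrandom, and each of their columns has squared norm $m$. For $T\subseteq\{1,\dots,q\}$, let $H_{T,i}$ be the projection onto the columns of $Z_i$ indexed by $T$, and put $H_T=\operatorname{diag}(H_{T,1},\dots,H_{T,N})$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

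The set of true random effects is $T_0=\{k:G_{kk}>0\}$. For $1\le s_1\le d$ and $1\le s_2\le q$, define
$$\Theta(\tau)=\{(\beta,G,\sigma):\ \|\beta\|_0\le s_1,\ |T_0|\le s_2,\ \sigma>0,\ G_{kk}\ge\tau\sigma^2\text{ for }k\in T_0\}.$$
The random effects may be arbitrarily correlated, and neither $\beta$ nor $G$ is bounded above. The minimax risk given the design is
$$\mathcal R(\tau;X)=\inf_{\widehat T}\sup_{\Theta(\tau)}P(\widehat T\ne T_0\mid X).$$

Throughout, $N\to\infty$, $d\to\infty$, and $X$ has independent $N(0,1)$ entries. A statement holds *for typical designs* if it holds uniformly over a set of matrices $X$ whose probability tends to one. Selection is *possible at level $\tau$* if $\mathcal R(\tau;X)\to0$ for typical designs. It is *impossible* if $\mathcal R(\tau;X)\ge1/2-o(1)$ for typical designs.

### 2.1. Imitating a covariance matrix by fixed effects

Let $L=s_1\log d$.

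**Condition 1.** For some $\theta\in[0,1/2)$, $\limsup\log s_1/\log d\le\theta$.

Put $c_\theta=(\sqrt{1-\theta}-\sqrt\theta)^2$. Sparsity conditions of this kind are also used by Cai and Guo (2017) and Li, Cai and Li (2022). If $s_1\le n$ and $d$ grows faster than every power of $n$, then $\theta=0$ and $c_\theta=1$.

**Lemma 1.** *Assume Condition 1. Let $b>0$, let $\Omega$ and $\Sigma$ be nonrandom positive definite $n\times n$ matrices, all depending on $n$, and put*
$$\mathcal I=\tfrac12\{\operatorname{tr}\Omega-n-\log\det\Omega\}+\tfrac12\log\det(I+b\Sigma^{-1}\Omega).$$
*Suppose that $\limsup\mathcal I/L<c_\theta$ and $\|\Omega-I\|_F=o(L)$. Then there is a prior $\pi_X$ on vectors with $s_1$ nonzero entries, all equal to $\sqrt{b/s_1}$, such that for typical designs*
$$\Big\|\int N(X\beta,\Sigma)\,d\pi_X(\beta)-N(0,\Sigma+b\Omega)\Big\|_{\rm TV}\to0.$$

The choice of support provides about $L$ nats. The first term of $\mathcal I$ is spent on making $X\beta$ look like a draw from $N(0,b\Omega)$. The second is spent on keeping the support hidden.

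### 2.2. Lower bound for weak random effects

For $\eta>-1$ let $\psi(\eta)=\eta-\log(1+\eta)$. Define
$$\tau_\pm=\frac N{n^2}\max_{\eta>-1,\ \pm\eta\ge0}|\eta|\{2L-N\psi(\eta)\},\qquad \tau^*=\tau_++\tau_-.\tag{1}$$

**Theorem 1.** *Assume Condition 1 and $L=o(n)$. For every fixed $\zeta\in(0,1)$, selection is impossible at level $(1-\zeta)c_\theta^2\tau^*$.*

The theorem holds for all $m$, $q$, $s_2$ and $Z$. When $\theta=0$, the fixed effects can imitate a variance of nearly $\tau_+$ and conceal one of nearly $\tau_-$.

The quantity $m^2\tau^*$ is a positive, continuous, increasing function of $L/N$. Since $\psi(\eta)\sim\eta^2/2$ at zero and $\psi(\eta)\sim\eta$ at infinity,
$$\tau^*\sim\frac{16}{3\sqrt{3m}}\Big(\frac Ln\Big)^{3/2}\ \text{ if } L/N\to0,\qquad \tau^*\sim\Big(\frac Ln\Big)^2\ \text{ if }L/N\to\infty.$$
Hence, with absolute constants,
$$\tau^*\asymp L(\sqrt{NL}+L)/n^2.\tag{2}$$
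For $L=o(n)$ this is of smaller order than $L/n$, the usual squared error in estimating $\beta$.

## 3. Attaining the limits

Let $\ell\ge\log(q+1)$ be a sequence tending to infinity, and put $\tau_0=\sqrt{N\ell}/n$.

**Condition 2.** (A) $m\ge4s_2$ and $s_2^2\ell=o(N)$.

(B) There is $\kappa=\kappa_n$, bounded away from zero, such that for all disjoint $T,D$ with $|T|\le s_2$ and $1\le|D|\le s_2$,
$$\Lambda_{\min}\Big\{\frac1n\sum_{i=1}^NZ_{i,D}^\top(I-H_{T,i})Z_{i,D}\Big\}\ge\kappa .$$

Part (A) allows $q$ to grow exponentially in a power of $N$. Part (B) concerns an average over subjects, so it allows $q\gg m$. We call the covariates *nearly orthogonal* if $\kappa\to1$; see Example 1.

### 3.1. Weak random effects

**Theorem 2.** *Assume Condition 2 and $L=o(n)$.*

*(a) Selection is possible at level $C(\tau^*+\tau_0)/\kappa$ for an absolute constant $C$.*

*(b) If $s_2=o(m)$ and $\tau_0=o(\tau^*)$, selection is possible at level $(1+\zeta)\tau^*/\kappa$ for every fixed $\zeta>0$.*

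In case (b), if $\theta=0$ and $\kappa\to1$, Theorems 1 and 2 show that $\tau^*$ is the exact threshold. Without these extra assumptions we obtain its order.

**Corollary 1.** *Assume Conditions 1 and 2, $L=o(n)$, $q\to\infty$ and $\ell=\log(q+1)$. Selection is possible at a large constant multiple, and impossible at a small constant multiple, of*
$$\frac{\sqrt{N\log q}}n+\frac{N^{1/2}L^{3/2}}{n^2}+\frac{L^2}{n^2}.$$

We now describe the procedure. In it and in its analysis, $L$ is replaced by $\max\{L,L_0\}$, where $L_0=(N^2s_2^2\ell)^{1/3}=o(N)$. By (2), the value of $\tau^*$ at $L_0$ is $O(s_2\tau_0/m)$. The replacement therefore affects only the constant in (a), and for large $n$ it changes nothing in (b). It ensures that
$$s_1+s_2^2\ell=o(L).\tag{3}$$

Take a pair $(T,D)$ as in Condition 2(B), and let $j=|D|$. The projection $\Pi=H_{T\cup D}-H_T$ has rank $r$ with $1\le r\le jN$. Without using $X$ or $y$, split $I-H_{T\cup D}=V+V'+W$ into mutually orthogonal projections of ranks $n_1,n_0,n_0$. In case (a) take $n_0=\lfloor n/8\rfloor$. In case (b) take $n_0=o(n)$ large enough that $s_2N=o(n_0)$ and
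$$L=o(n_0),\qquad (s_1+s_2\ell)/n_0=o(L/n).\tag{4}$$
In both cases (4) holds, $n_1\ge n/4$ and $r=O(n_0)$.

*Screening.* Put $\delta=1/\log d$. Let $\mathcal U$ be a union of $\delta$-nets of the unit spheres of all $s_1$-dimensional coordinate subspaces, with $|\mathcal U|\le e^L(3/\delta)^{s_1}$. Define
$$K=\frac{L+3s_1\log(3/\delta)+3s_2\ell}{1-\delta}=(1+o(1))L,\qquad \eta_u=\frac{\|\Pi Xu\|^2}r-1 .$$
Let $\widehat S$ be the first set of size $s_1$ that supports a vector $\widetilde\beta$ whose residual $e=V(y-X\widetilde\beta)$ satisfies
$$(u^\top X^\top e)^2\le\{2K-r\psi(\eta_u)\}\|e\|^2\qquad\text{for all }u\in\mathcal U.\tag{5}$$
If there is none, take $\widehat S=\{1,\dots,s_1\}$.

*Refitting.* Let $\widehat\beta$ be the least squares fit of $V'y$ on $V'X_{\widehat S}$, and let $\widehat e=y-X\widehat\beta$.

*Testing.* Put $\widehat\sigma^2=\|W\widehat e\|^2/n_0$ and
$$F(T,D)=\frac{\|\Pi\widehat e\|^2/\widehat\sigma^2-r}{jn}.$$
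Accept $T$ if $F(T,D)\le t_n$ for every $D$, and output an accepted set of smallest size. In case (a), $t_n=C_1(\tau^*+\tau_0)$ for a large constant $C_1$. In case (b), $t_n=\tau_++\zeta\tau^*/2$.

Constraint (5) is a variant of the Dantzig selector [Candès and Tao (2007)] whose tolerance depends on the direction $u$. Directions that resemble a random effect are rare, so they can be held to a tighter tolerance. This is what yields the constant in (1).

### 3.2. Random effects of constant size

**Theorem 3.** *Suppose that $L/n\to\rho\in(0,\infty)$, and let $\tau>0$ be fixed.*

*(a) Assume Condition 1 with $\theta=0$. If $\tau<(e^{2\rho}-1)^2/4$, selection is impossible at level $\tau$.*

*(b) Assume Condition 2, $s_2=o(m)$ and $s_1s_2=o(N)$. If $\liminf\kappa\tau>(e^{2\rho}-1)^2/4$, selection is possible at level $\tau$.*

When both sets of conditions hold and $\kappa\to1$, the boundary is $\rho=\frac12\log(1+2\sqrt\tau)$.

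Part (b) needs a different procedure, because sparse submatrices of $X$ are now far from isometries. Fix $A>e^{2\rho}$ with $(A-1)^2/4<\liminf\kappa\tau$. For $B\subseteq\{1,\dots,d\}$, let $\mathcal L(U,B)$ be the span of the range of $H_U$ and the columns of $X_B$, and let $H_{U,B}$ project onto it. Call $B$ *closed for $(U,z)$* if
$$\operatorname{dist}^2\{Xv,\ \mathcal L(U,B)+\mathbb Rz\}\ge\|Xv\|^2/A\tag{6}$$
for every $s_1$-sparse $v$ that vanishes on $B$.

**Lemma 2.** *Under the conditions of Theorem 3(b), there is a constant $k$ such that the following holds for typical designs. Every set $S$ of size $s_1$ is contained in a set $B=B(X,S)$ with $|B|\le ks_1$ which, with probability at least $1-1/n$ over $\varepsilon$, is closed for $(U,\varepsilon)$ for all $|U|\le2s_2$.*

The idea of absorbing a bounded number of exceptional extensions comes from the closure operation for random graphs of Shelah and Spencer (1988).

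Choose $\delta'\to0$ with $s_2N+s_1=o(\delta'^2n)$. Accept a set $T$ with $|T|\le s_2$ if there exist an $s_1$-sparse $\beta'$ and a set $B'\supseteq\operatorname{supp}\beta'$ with $|B'|\le ks_1$ such that, for every $U\supseteq T$ with $|U|\le2s_2$,
$$B'\text{ is closed for }(U,y),\qquad \|H_{U,B'}e'\|\le\delta'\|e'\|,\tag{7}$$
where $e'=(I-H_T)(y-X\beta')$. Again output an accepted set of smallest size.

## 4. Examples

**Example 1.** Let the entries of the $Z_i$ be independent random signs, drawn once and then held fixed, and assume Condition 2(A). Fix $T$, $D$ and a unit vector $u$. Given the columns in $T$, the stacked vector $\xi=(Z_{i,D}u)_{i\le N}$ has independent sub-Gaussian entries of variance one. The Hanson–Wright inequality gives $\xi^\top(I-H_T)\xi=\operatorname{tr}(I-H_T)+O(\sqrt{nx}+x)$ with probability at least $1-2e^{-x}$. Take $x=Cs_2\ell$ and a union bound over $T$, $D$ and a $1/4$-net of vectors $u$. With probability tending to one, Condition 2(B) holds with $\kappa=1-s_2/m-o(1)$.

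**Example 2.** In Example 1, let $m$ be bounded and let $q\to\infty$. The threshold in Corollary 1 has order
$$\sqrt{\log q/n}+(s_1\log d/n)^{3/2}.$$
The first term is unavoidable even when $\beta$ is known. The second takes over at $s_1\log d\asymp(n^2\log q)^{1/3}$.

**Example 3.** Let $q=s_1=s_2=1$ and $m\to\infty$. The question is whether there is a random intercept with variance at least $\sigma^2$. Here $\kappa=\tau=1$. If $d=\lfloor c^{\,n}\rfloor$, Theorem 3 shows that the question can be answered when $1<c<\sqrt3$ and cannot be answered when $c>\sqrt3$.

## 5. Discussion

Our priors depend on $X$. The lower bounds therefore do not apply when $\beta$ is chosen before an exactly i.i.d. design is drawn and the risk is averaged over the design. They do apply to random designs with independent subjects if one unknown sparse combination of the covariates may have the within-subject covariance used in the proofs; see the end of Section 6.1. For a random intercept in Theorem 1, the required intraclass correlation tends to zero.

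The procedures use the bounds $s_1$ and $s_2$ and search exhaustively. We do not know whether their constants can be attained in polynomial time. The exact constant also remains undetermined for bounded $m$, for $\theta>0$, and when $\kappa$ stays below one.

## 6. Proofs

We use the following standard facts.

**(F1)** [Nelson (1973)] Let $w,w'$ be jointly normal $N(0,I_n)$ vectors with cross-covariance $\sqrt\varrho\,I_n$. For $f\ge0$ and $\lambda>0$, $\|\mathbb E\{f(w)\mid w'\}\|_{L^{1+\lambda}}\le\|f(w)\|_{L^{1+\varrho\lambda}}$.

**(F2)** [Davidson and Szarek (2001)] Let $Y$ be a $k\times p$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, $|\|Yu\|-\sqrt k|\le\sqrt p+t$ for all unit $u$.

**(F3)** [Laurent and Massart (2000), with the normal tail bound] Let $\xi\sim N(0,\Lambda)$ and let $z$ be nonrandom. With probability at least $1-4e^{-x}$,
$$\big|\|z+\xi\|^2-\|z\|^2-\operatorname{tr}\Lambda\big|\le2\|\Lambda\|_F\sqrt x+2\|\Lambda\|x+\sqrt{8x\,z^\top\Lambda z}.$$

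**(F4)** [Dasgupta and Gupta (2003), Lemma 2.2] Fix $x\in(0,1)$. The squared distance from a uniform unit vector in $\mathbb R^n$ to a given subspace of dimension $o(n)$ is at most $x$ with probability at most $x^{n/2}e^{o(n)}$.

### 6.1. Proof of Lemma 1

Write $s=s_1$ and fix $c$ with $\limsup\mathcal I/L<c<c_\theta$. Since $c+2\sqrt{c\theta}<1-2\theta$, there are constants $\lambda>0$ and $t$ with
$$(1+\lambda)c+\theta/\lambda<t<1-2\theta.\tag{8}$$
Form $s$ disjoint blocks of $M=\lfloor d/s\rfloor$ columns of $X$. An index $\alpha\in\{1,\dots,M\}^s$ chooses one column from each block. Let $w_\alpha$ be $s^{-1/2}$ times the sum of the chosen columns, and let $\phi$ denote $N(0,I_n)$.

We first show that, uniformly over functions $0\le f\le e^{cL}$ with $\int f\,d\phi\le1$,
$$\mathbb E\Big|M^{-s}\sum_\alpha f(w_\alpha)-\int f\,d\phi\Big|\to0.\tag{9}$$
Let $\xi_1,\dots,\xi_s$ be independent with law $\phi$, and let $w=s^{-1/2}\sum_l\xi_l$. For nonempty $J\subseteq\{1,\dots,s\}$ put $f_J=\mathbb E\{f(w)\mid\xi_l,\ l\in J\}$. This depends only on $\sum_{l\in J}\xi_l$. Since $\int f^{1+\lambda|J|/s}d\phi\le d^{c\lambda|J|}$, fact (F1) with $\varrho=|J|/s$ gives
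$$\mathbb Ef_J^{1+\lambda}\le d^{c\lambda(1+\lambda)|J|}.$$
Define $\widetilde f(\xi_1,\dots,\xi_s)=f(w)\,1\{f_J\le d^{t|J|}\text{ for all }J\ne\emptyset\}$. Then
$$\mathbb E\{f(w)-\widetilde f\}\le\sum_{J\ne\emptyset}\mathbb Ef_J1\{f_J>d^{t|J|}\}\le\big(1+d^{-\lambda\{t-(1+\lambda)c\}}\big)^s-1,$$
which tends to zero by the first inequality in (8).

Let $\widetilde f_\alpha$ be $\widetilde f$ evaluated at the columns chosen by $\alpha$. If $\alpha$ and $\alpha'$ agree nowhere, $\widetilde f_\alpha$ and $\widetilde f_{\alpha'}$ are independent. If they agree exactly on $J\neq\emptyset$, then $\mathbb E\widetilde f_\alpha\widetilde f_{\alpha'}\le\mathbb E\widetilde ff_J\le d^{t|J|}$. The proportion of such pairs is at most $M^{-|J|}$. Hence
$$\operatorname{var}\Big(M^{-s}\sum_\alpha\widetilde f_\alpha\Big)\le(1+d^t/M)^s-1,$$
which tends to zero by the second inequality in (8). This proves (9).

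Next let $h$ be the density of $N(0,\Omega)$ with respect to $\phi$. Let $p(y\mid w)$ and $p(y)$ be the densities of $N(\sqrt b\,w,\Sigma)$ and $N(0,\Sigma+b\Omega)$. Put $f_y(w)=h(w)p(y\mid w)/p(y)$, so that $\int f_y\,d\phi=1$.

Let $Q$ be the law under which $w\sim N(0,\Omega)$ and $y\sim p(\cdot\mid w)$. Under $Q$, the means of $\log h(w)$ and $\log\{p(y\mid w)/p(y)\}$ are the two terms of $\mathcal I$. The first variable has variance $\|\Omega-I\|_F^2/2=o(L^2)$. If $\omega_l$ are the eigenvalues of $b\Sigma^{-1}\Omega$, the second has variance
$$\sum_l\frac{\omega_l}{1+\omega_l}\le\sum_l\log(1+\omega_l)\le2\mathcal I.$$
Chebyshev's inequality gives $Q\{f_y(w)>e^{cL}\}\to0$.

Put $\bar p_X(y)=M^{-s}\sum_\alpha h(w_\alpha)p(y\mid w_\alpha)$. Apply (9) to $f_y1\{f_y\le e^{cL}\}$ and integrate against $p(y)$. This gives
$$\mathbb E\|\bar p_X-p\|_1\le o(1)+2Q\{f_y(w)>e^{cL}\}\to0.\tag{10}$$
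Let $\beta_\alpha$ equal $\sqrt{b/s}$ on the columns chosen by $\alpha$ and zero elsewhere, so that $X\beta_\alpha=\sqrt b\,w_\alpha$. Give it prior weight proportional to $h(w_\alpha)$. The resulting mixture has density $\bar p_X/\|\bar p_X\|_1$, whose $L^1$ distance from $p$ is at most $2\|\bar p_X-p\|_1$. Markov's inequality completes the proof. ∎

For the random design statement in Section 5, draw $\alpha$ uniformly, take $\beta=\beta_\alpha$, and give $X$ the density $h(w_\alpha)$ relative to the standard Gaussian law. The subjects are independent when $\Omega$ is block diagonal. The joint density of $(X,y)$, relative to the standard Gaussian law times Lebesgue measure, is $\bar p_X(y)$. Thus (10) applies directly.

### 6.2. Proofs of Theorem 1 and Theorem 3(a)

Let $H=H_{\{1\}}$, which has rank $N$. If only the first random effect is present, then $\operatorname{cov}(y)=\sigma^2I+mG_{11}H$. In each proof we apply Lemma 1 twice, once with $G=0$ and once with $T_0=\{1\}$, and obtain the same matrix $\Sigma+b\Omega$. For typical designs the two mixtures are then at total variation distance $o(1)$, so $\mathcal R\ge1/2-o(1)$.

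*Theorem 1.* Put $c=\sqrt{1-\zeta}\,c_\theta$, and let $\eta_\pm$ attain the maxima in (1). We have $N\psi(\eta_\pm)<2L$ and $\psi(\eta)\ge\eta^2/\{2(1+|\eta|)\}$. Hence $|\eta_\pm|=O(\sqrt{L/N}+L/N)$, which gives $N|\eta_\pm|=o(n)$ and $N\eta_\pm^2=o(L^2)$. Take
$$b_\pm=\frac cn\{2L-N\psi(\eta_\pm)\},\qquad\Omega_\pm=I+c\eta_\pm H,$$
$$\Sigma_+=(1-b_+)I,\qquad\Sigma_-=(1-b_-)I+mc^2\tau^*H .$$
Here $0<b_\pm\to0$, and both models belong to $\Theta(c^2\tau^*)$. Since $b_\pm c|\eta_\pm|=mc^2\tau_\pm$,
$$\Sigma_++b_+\Omega_+=I+mc^2\tau_+H=\Sigma_-+b_-\Omega_- .$$
Convexity gives $\psi(c\eta)\le c\psi(\eta)$. For either sign, therefore,
$$\mathcal I\le\frac{cN\psi(\eta_\pm)}2+\frac{b_\pm(n+N|\eta_\pm|)}{2(1-b_\pm)}\le(1+o(1))cL.$$
Also $\|\Omega_\pm-I\|_F^2\le N\eta_\pm^2=o(L^2)$, so Lemma 1 applies. ∎

*Theorem 3(a).* Put $A_0=1+2\sqrt\tau<e^{2\rho}$. For the model with a random effect take
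$$b=A_0-1,\qquad\Omega=I,\qquad\Sigma=I+m\tau H.$$
For the model without one take
$$b=\frac{A_0^2-1}4,\qquad\Omega=\frac{2I+m(A_0-1)H}{A_0+1},\qquad\Sigma=\frac{A_0+1}2I.$$
In both cases $\Sigma+b\Omega=A_0I+m\tau H$, $\operatorname{tr}\Omega=n$ and $\Omega^{-1}+b\Sigma^{-1}\preceq A_0I$. Thus
$$\mathcal I=\tfrac12\log\det(\Omega^{-1}+b\Sigma^{-1})\le\tfrac n2\log A_0,$$
and $\limsup\mathcal I/L<1$. Finally $\|\Omega-I\|_F^2\le n+Nm^2=o(L^2)$, so Lemma 1 applies. ∎

### 6.3. Proofs of Theorem 2 and Corollary 1

Both procedures of Section 3 are scale invariant, so we take $\sigma=1$. It suffices to show that $T_0$ is accepted and that every $T\ne T_0$ with $|T|\le|T_0|$ is rejected.

Call $(T_0,D)$ a *null pair*. For $T\ne T_0$ with $|T|\le|T_0|$, call $(T,T_0\setminus T)$ an *alternative pair*. For both kinds $T\cup D\supseteq T_0$. At most $2e^{2j\ell}$ of these pairs have $|D|=j$. Consequently (F3) with $x=3j\ell$ can be applied to all of them at once, with failure probability $O(e^{-\ell})$.

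For such a pair, $\Pi Z\gamma=(I-H_T)Z\gamma$. Let $\Gamma$ be its covariance matrix and let $a=\operatorname{tr}\Gamma$. For a null pair, $a=0$. For an alternative pair, $\Gamma$ has diagonal blocks $(I-H_{T,i})Z_{i,D}G_{DD}Z_{i,D}^\top(I-H_{T,i})$. Condition 2 then gives
$$a\ge\kappa n\operatorname{tr}G_{DD}\ge\kappa jn\tau,\qquad\|\Gamma\|\le jm\operatorname{tr}G_{DD}\le\frac{ja}{\kappa N}.\tag{11}$$
In particular $x\|\Gamma\|=o(a)$ and $\|\Gamma\|_F\sqrt x\le(ax\|\Gamma\|)^{1/2}=o(a)$.

All bounds below hold with probability tending to one, uniformly over the parameters and over the null and alternative pairs.

*Step 1: the design.* There are at most $e^{2s_2\ell}$ pairs in all, and at most $e^{2L}$ nonempty sets of $2s_1$ or fewer columns. Apply (F2) with $t^2=8L$. For typical designs, every $R\in\{\Pi,V,V',W\}$, of rank $k$ say, satisfies
$$\max_{|J|\le2s_1}\|X_J^\top RX_J-kI\|\le C(\sqrt{kL}+L).\tag{12}$$

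We next show that the true $\beta$ satisfies the screening constraint. Under the joint law of $(X,\varepsilon)$, the vector $g=X^\top V\varepsilon/\|V\varepsilon\|$ is $N(0,I_d)$ and is independent of $\Pi X$. For a unit vector $u$, the variables $Y_1=(u^\top g)^2/2$ and $Y_2=r\psi(\eta_u)/2$ are therefore independent. The normal and chi-square Chernoff bounds give $P(Y_l>t)\le2e^{-t}$, and hence $\mathbb Ee^{(1-\delta)Y_l}\le2/\delta$. The probability that $e=V\varepsilon$ violates (5) for some pair is thus at most
$$e^{2s_2\ell}\,|\mathcal U|\,4\delta^{-2}e^{-(1-\delta)K}\le e^{-s_2\ell}.$$
This event does not involve the parameters. By Markov's inequality, its conditional probability tends to zero for typical designs. From now on $X$ is fixed, and $V\varepsilon$ satisfies (5). In particular, $2K-r\psi(\eta_u)\ge0$ on $\mathcal U$.

*Step 2: screening.* Let $S\supseteq\operatorname{supp}\beta$ have size $s_1$. By (F3), (12) and (3),
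$$\|V\varepsilon\|^2=(1+o(1))n_1,\qquad\|X_S^\top V\varepsilon\|^2=O\{n(s_1+s_2\ell)\}=o(nL).$$
Since $V(y-X\beta)=V\varepsilon$, a solution $\widetilde\beta$ exists. Put $h=\beta-\widetilde\beta$ and $\widetilde e=V\varepsilon+VXh$.

By the net property, any $e$ satisfying (5) has $|h^\top X^\top e|\le C\sqrt L\|h\|\|e\|$. Applying this to $\widetilde e$ and to $V\varepsilon$ gives
$$\|VXh\|^2\le C\sqrt L\,\|h\|\,(2\|V\varepsilon\|+\|VXh\|).$$
By (12), $\|VXh\|^2=(1+o(1))n_1\|h\|^2$. As $L=o(n)$, it follows that $\|h\|=O(\sqrt{L/n})$ and $\|\widetilde e\|^2=(1+o(1))n_1$.

Let $v$ be $\beta$ with its coordinates in $\widehat S$ set to zero. Then $v^\top h=\|v\|^2$ and $\|v\|\le\|h\|$. Choose $u\in\mathcal U$, supported in $S$, with $\|v-\|v\|u\|\le\delta\|v\|$. If $v\ne0$, then (12) yields
$$u^\top X^\top\widetilde e\ge n_1(\|v\|-\delta\|h\|)-C\sqrt{nL}\|h\|-\|X_S^\top V\varepsilon\|=n_1\|v\|-o(\sqrt{nL}).$$
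Comparison with (5) gives
$$n_1\|v\|^2\le2L-r\psi(\eta_u)+o(L).\tag{13}$$
By Step 1, (13) also holds if $v=0$.

*Step 3: the bias after refitting.* Put $\Delta=\beta-\widehat\beta$. Outside $\widehat S$ it equals $v$, and
$$\Delta_{\widehat S}=-(X_{\widehat S}^\top V'X_{\widehat S})^{-1}X_{\widehat S}^\top V'(Xv+\varepsilon).$$
Since $v$ vanishes on $\widehat S$, (12) gives $\|X_{\widehat S}^\top V'Xv\|\le C\sqrt{n_0L}\|v\|$. Since $\widehat S$ is independent of $V'\varepsilon$, (F3) gives $\|X_{\widehat S}^\top V'\varepsilon\|^2=O\{n_0(s_1+s_2\ell)\}$. With (4), these bounds imply
$$\big\|\Delta-\|v\|u\big\|=o(\sqrt{L/n}),\qquad\|\Delta\|=O(\sqrt{L/n}).\tag{14}$$

Define
$$\mu=\|\Pi X\Delta\|^2-\frac r{n_0}\|WX\Delta\|^2=\Delta^\top(X^\top\Pi X-rI)\Delta-\frac r{n_0}\Delta^\top(X^\top WX-n_0I)\Delta .$$
Both $\Delta$ and $u$ are supported in $S\cup\widehat S$. By (2), $(L/n)(\sqrt{rL}+L)=O(jn\tau^*)$. Hence (12) and (14) give
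$$\mu=\|v\|^2r\eta_u+\{o(1)+O(\sqrt{r/n_0})\}\,jn\tau^*.$$

Put $\eta'=r\eta_u/(jN)$. By convexity $N\psi(\eta')\le r\psi(\eta_u)$, so
$$r|\eta_u|\{2L-r\psi(\eta_u)\}\le jN|\eta'|\{2L-N\psi(\eta')\}\le jn^2\tau_\pm,$$
where the sign is that of $\eta_u$. Moreover $r|\eta_u|\le C(\sqrt{rL}+L)$ by (12). Together with (13), this gives $|\mu|=O(jn\tau^*)$ in case (a). In case (b), $n_1/n\to1$ and $r/n_0\to0$, and we obtain
$$-\tau_--o(\tau^*)\le\frac{\mu}{jn}\le\tau_++o(\tau^*).\tag{15}$$

*Step 4: testing.* The vector $\Delta$ is a function of $(V\varepsilon,V'\varepsilon)$, so it is independent of $(\gamma,\Pi\varepsilon,W\varepsilon)$. Condition on $\Delta$ and apply (F3) with $z=\Pi X\Delta$, $\Lambda=\Pi+\Gamma$ and $x=3j\ell$.

By (11), the first two error terms in (F3) are $O(jn\tau_0)+o(a)$. For the third, (12) gives $\|z\|^2\le C(jN+L)L/n$. Using $s_2^2\ell=o(\min\{N,L\})$ and $L^2/n=O(n\tau^*)$, we find
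$$x\|z\|^2=o\{j^2n^2\tau_0(\tau_0+\tau^*)\},\qquad x\|\Gamma\|\|z\|^2=o(a\,jn\tau^*).$$
Therefore
$$\|\Pi\widehat e\|^2=\|\Pi X\Delta\|^2+r+(1+o(1))a+O(jn\tau_0)+o(jn\tau^*).$$
Since $\|WX\Delta\|^2+x=o(n_0)$, (F3) also gives $\|W\widehat e\|^2=\|WX\Delta\|^2+n_0+O(\sqrt{n_0x})$. Thus $\widehat\sigma^2=1+o(1)$. Because $r\sqrt{x/n_0}=O(jn\tau_0)$, we conclude that
$$\widehat\sigma^2F(T,D)=\frac{(1+o(1))a+\mu}{jn}+O(\tau_0)+o(\tau^*).$$

For null pairs $a=0$, and for alternative pairs $a/(jn)\ge\kappa\tau$. In case (a), $t_n$ separates the two kinds if $C_1$ is a large absolute constant and $\kappa\tau\ge3t_n$. In case (b), (15) gives $F\le\tau_++o(\tau^*)$ for null pairs and $F\ge\tau_++\zeta\tau^*-o(\tau^*)$ for alternative pairs. This proves Theorem 2. ∎

For Corollary 1, it remains to prove impossibility at level $\tau_0$. Take $\beta=0$ and the $q$ models $N(0,I+m\tau_0H_{\{k\}})$. Each has Kullback–Leibler divergence $N\psi(m\tau_0)/2\le\ell/4$ from $N(0,I)$. Fano's inequality gives $\mathcal R(\tau_0;X)\ge3/4-o(1)$ for every $X$. The corollary now follows from Theorem 1, Theorem 2(a) and (2). ∎

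### 6.4. Proof of Lemma 2

Choose $\omega\in(0,1)$ so that $\rho'=-\log(A^{-1/2}+\omega)>\rho$, and then an integer $k$ with $k\rho'>(k+1)\rho$. Let $J$ and $B$ be disjoint, with $1\le|J|\le s_1$ and $|B|\le ks_1$. Say that $J$ *violates* $(B,z)$ if (6) fails for some $v$ supported in $J$ and some $|U|\le2s_2$.

Condition on the columns outside $J$ and on a vector $z$ independent of $X$. The space $\mathcal L(U,B)+\mathbb Rz$ has dimension at most $2s_2N+ks_1+1=o(n)$. The span of $X_J$ is the range of a uniformly distributed isometry from $\mathbb R^{|J|}$ to $\mathbb R^n$. Apply (F4) to the image of an $\omega$-net of the unit sphere of $\mathbb R^{|J|}$. The conditional probability that $J$ violates $(B,z)$ is at most
$$e^{2s_2\ell}(3/\omega)^{s_1}e^{-\rho'n+o(n)}=e^{-\rho'n+o(n)}.$$

Let $\varepsilon^{(1)},\dots,\varepsilon^{(k)}$ be independent copies of $\varepsilon$. Let $\mathcal A$ be the event that there are disjoint nonempty sets $S,J_1,\dots,J_k$, each of size at most $s_1$, such that every $J_l$ violates $(S\cup J_1\cup\dots\cup J_{l-1},\varepsilon^{(l)})$. Revealing the columns in this order and summing over the sets gives
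$$P(\mathcal A)\le\exp\{(k+1)L-k\rho'n+o(n)\},$$
which is exponentially small.

Suppose the conclusion of the lemma fails at $X$ for some $S$. Then every $B\supseteq S$ with $|B|\le ks_1$ has a violating set with probability greater than $1/n$. Starting from $S$ and adjoining a violating set for each successive copy of the noise shows that $P(\mathcal A\mid X)\ge n^{-k}$. Such designs have probability at most $n^kP(\mathcal A)\to0$. ∎

### 6.5. Proof of Theorem 3(b)

Fix a typical design and take $\sigma=1$. Let $B\supseteq\operatorname{supp}\beta$ be given by Lemma 2. It does not depend on $(\gamma,\varepsilon)$. With probability tending to one, $B$ is closed for $(U,\varepsilon)$ for all $|U|\le 2s_2$, and by (F3)
$$\|\varepsilon\|^2=(1+o(1))n,\qquad\max_{|U|\le2s_2}\|H_{U,B}\varepsilon\|^2=O(s_2N+s_1)=o(\delta'^2n).\tag{16}$$
If $U\supseteq T_0$, then $y-\varepsilon\in\mathcal L(U,B)$, so $B$ is closed for $(U,y)$. Together with (16), this shows that $T_0$ is accepted with $(\beta',B')=(\beta,B)$.

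For an alternative pair $(T,T_0\setminus T)$, put $g_0=(I-H_T)Z\gamma\sim N(0,\Gamma)$. We have $H_{T,B}g_0=(H_{T,B}-H_T)g_0$, and the latter projection has rank at most $ks_1$. By (F3), (11) and $s_1s_2=o(N)$, simultaneously for all such $T$,
$$\|g_0\|^2=(1+o(1))a,\qquad\|H_{T,B}g_0\|^2\le C\|\Gamma\|(ks_1+j\ell)=o(a).\tag{17}$$
Also $a\ge\kappa n\tau$, so $n=O(a)$.

Suppose that such a $T$ is accepted with some $(\beta',B')$. Put $U=T\cup T_0$ and $R=I-H_{T,B\cap B'}$. Define
$$g=Rg_0,\quad w=RX\beta,\quad y_0=w+R\varepsilon,\quad w'=RX\beta',\quad e=Re'.$$
Then $g+y_0=Ry=w'+e$, and $\|g\|^2=(1+o(1))a$ by (17). Let $\mathcal P$ be the span of $g$ and $y_0$. We claim that
$$\operatorname{dist}^2(w,\mathcal P)\ge\|w\|^2/A,\qquad\operatorname{dist}^2(w',\mathcal P)\ge\|w'\|^2/A.\tag{18}$$

To see this, note that $g\in\mathcal L(U,B\cap B')$ and $\mathcal P\subseteq\mathcal L(U,B\cap B')+\mathbb Ry$. Let $v$ be $\beta$ with its coordinates in $B'$ set to zero. As $\beta-v$ is supported in $B\cap B'$, we have $w=RXv$. Hence $\|w\|\le\|Xv\|$ and $Xv-w\in\mathcal L(U,B')$. The first inequality in (18) follows because $B'$ is closed for $(U,y)$. The second follows in the same way because $B$ is closed for $(U,y)$.

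If $w$ and $y_0$ are nonzero, the first inequality in (18) shows that the squared sine of their angle is at least $1/A$. The distance from $y_0$ to the line through $w$ is at most $\|y_0-w\|\le\|\varepsilon\|$. Therefore
$$\|y_0\|^2\le A\|\varepsilon\|^2=(1+o(1))An.\tag{19}$$
This is immediate if $w$ or $y_0$ is zero. In particular $\|w\|^2=O(n)$.

Since $w\in\mathcal L(T,B)$ and $g\in\mathcal L(U,B)$, (16) and (17) give
$$g^\top y_0=g_0^\top w+g^\top\varepsilon=o(a).$$
The vectors $g$ and $w'$ lie in both $\mathcal L(U,B')$ and the range of $R$. By (7), $\|e\|\ge(1-\delta')\|e'\|$, $|e^\top g|\le\delta'\|e'\|\|g\|$ and $|e^\top w'|\le\delta'\|e'\|\|w'\|$. It follows that $\|e\|^2+\|w'\|^2=(1+o(1))\|g+y_0\|^2=O(a)$. Consequently
$$e^\top y_0=\|e\|^2+o(a),\qquad\|w'\|^2=a+\|y_0\|^2-\|e\|^2+o(a).\tag{20}$$

Put $t=(A+1)/(2A)$. The vector $w'-(ty_0-e)=g+(1-t)y_0$ belongs to $\mathcal P$. The second inequality in (18) thus gives
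$$\|w'\|^2\le A\|ty_0-e\|^2=\frac{(A+1)^2}{4A}\|y_0\|^2-\|e\|^2+o(a).$$
Comparing with (20) and using (19),
$$(1-o(1))a\le\frac{(A-1)^2}{4A}\|y_0\|^2\le(1+o(1))\frac{(A-1)^2}4\,n .$$
This contradicts $a\ge\kappa n\tau$ and the choice of $A$. Hence $T_0$ is the unique accepted set of smallest size. ∎
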